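# Sharp Bounds for the VC Entropy of Absolutely Regular Sequences

Claude

*Autonomous unpublished manuscript*

Peskir and Yukich asked whether a bound for the expected entropy of a class along an i.i.d. sequence implies a similar bound along an absolutely regular sequence with the same marginal law. For countable classes of sets we determine the worst case up to universal constant factors. We do so for every mixing rate and every nondecreasing concave bound $h$ with $5\log_2 x\le h(x)=o(x)$, and one example attains the worst case at all sample sizes. The upper bound extends to countable uniformly bounded function classes, with a change of radius. Under geometric mixing a bound of order $(\log n)^d$, $d\ge1$, is inherited, whereas $n^a$, $0<a<1$, can grow to $n^a(\log n)^{1-a}$. We deduce that the Vapnik-Chervonenkis condition does not imply the weighted entropy condition of Peskir and Yukich under any strictly positive bound on the mixing coefficients. The main tool is a comparison, with optimal constant, between Poisson samples of blocks and Poisson samples of single points.

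## 1. Introduction

Let $\{X_i\}_{i\ge1}$ be a stationary sequence in a standard Borel space $S$ with marginal law $\pi$. Let $\mathcal F$ be a nonempty countable class of measurable functions from $S$ into $[0,1]$. The uniform ergodic theorem for $\mathcal F$ is the statement:

$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(X_i)-\int f\,d\pi\Big|\longrightarrow0\quad\text{a.s.}\tag{1.1}$$

For a finite family $A$ of points of $S$, let $N(\varepsilon,\mathcal F,A)$ be the least number of open sup-metric balls of radius $\varepsilon$ needed to cover the restrictions of $\mathcal F$ to $A$. Put:

$$H_n^X(\varepsilon)=E\log N\big(\varepsilon,\mathcal F,(X_1,\dots,X_n)\big),$$

where $\log$ is always to base 2. Define $H_n^Z(\varepsilon)$ in the same way from an i.i.d. sequence $\{Z_i\}_{i\ge1}$ with law $\pi$. For a class of sets and $\varepsilon\le1/2$, the covering number is the number of traces on the sample, and we write simply $H_n^X$ and $H_n^Z$.

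The criterion of Vapnik and Chervonenkis [16,17] for independent data remains sufficient under absolute regularity.

**Theorem 1.1 (Nobel and Dembo [12]).** *If $\{X_i\}_{i\ge1}$ is stationary and absolutely regular, then (1.1) follows from:*

$$H_n^Z(\varepsilon)=o(n)\quad\text{for all }\varepsilon>0.\tag{1.2}$$

Condition (1.2) concerns a sequence which is not observed. Peskir and Yukich [13] derived (1.1) from a condition on $\{X_i\}_{i\ge1}$ and its mixing coefficients $\beta_k$. They require positive integers $w_n=o(n)$ such that:

$$\frac{n\beta_{w_n}}{w_n}\to0\quad\text{and}\quad\frac{w_nH_n^X(\varepsilon)}{n}\to0\quad\text{for all }\varepsilon>0.\tag{1.3}$$

Their appendix shows that (1.3) implies (1.2), and a footnote there leaves two questions open. Does (1.2) imply (1.3)? More generally, does a bound for $H_n^Z$ give a similar bound for $H_n^X$?

We answer both questions. Suppose that $H_n^Z\le h(n)$, with $h$ nondecreasing and concave, and that $\beta_k\le b_k$, with $b_k$ decreasing to zero. The answer is governed by the function:

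$$\Psi(n)=n\wedge\min_{1\le u\le k\le n}\Big\{\frac ku\,h\Big(\frac{2^un}{k}\Big)+nb_k\Big\},\tag{1.4}$$

where $u$ and $k$ are integers. *For classes of sets we always have $H_n^X\le8\Psi(n)$ (Theorem 2.1). If $5\log x\le h(x)=o(x)$, then there is an example with $H_n^X\ge\Psi(n)/512$ for all $n$ (Theorem 3.1).*

Theorem 2.1 also covers function classes, with the radius changed from $\varepsilon$ to $8\varepsilon$. Some logarithmic restriction on $h$ is needed in the lower bound. Indeed, for classes of sets a bound $c\log n+O(1)$ with $0<c<1$ survives arbitrary dependence, up to a factor $1+o(1)$ (Theorem 4.1). In section 5 we show that (1.2) does not imply (1.3), and we find exactly which polynomial entropy and mixing rates guarantee (1.3).

Earlier work on dependent data has concentrated on the deviation in (1.1). Yu [18] and Karandikar and Vidyasagar [10] give rates under absolute regularity. Nobel [11] shows that random entropy conditions do not suffice under ergodicity alone. Adams and Nobel [1] and van Handel [15] treat classes which satisfy (1.1) for all ergodic sequences. If a class has finite combinatorial dimension, then its entropy can be bounded on every sample regardless of dependence, see [14] and [2].

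For bounds which depend on $\pi$, the usual blocking argument gives the order $\min_k\{kh(n/k)+nb_k\}$. This corresponds to $u=1$ in (1.4). We know of no earlier improvement of this estimate and of no earlier lower bound. It turns out to be sharp for powers of $n$ but not for powers of $\log n$.

The improvement comes from Proposition 2.3. It says that, for counting traces on Poisson samples, a block of $u$ arbitrarily dependent points is worth at most $2^u-1$ independent points. Its proof uses the interpolation scheme developed for diluted spin systems and sparse random graphs [8,4]. The lower bound uses rare long runs, a familiar source of examples in mixing theory (see e.g. [6]). It combines them with classes which are unions of discrete cubes. Such unions also give the extremal examples in the deterministic trace problem of Alon, Moshkovitz and Solomon [3].

As in [13], covering numbers are assumed measurable. For countable classes of sets, and for finite classes of functions, this is automatic.

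## 2. An upper bound for the VC entropy under absolute regularity

In this section the variables $X_i$ have the common law $\pi$, but they need not be stationary. We index the mixing coefficients as in [13]:

$$\beta_k=\sup_{l\ge1}E\sup_{D\in\sigma(X_i:\,i>l+k)}\big|P(D\,|\,X_1,\dots,X_l)-P(D)\big|.$$

The sequence is *absolutely regular* if $\beta_k\to0$.

A *mixing bound* is a nonincreasing sequence $b_k\in[0,1]$ tending to zero. An *entropy bound* is a nondecreasing concave function $h:[0,\infty)\to[0,\infty)$. For such a function $h(x)/x$ is nonincreasing, so that $h(cx)\le ch(x)$ for $c\ge1$.

**Theorem 2.1.** *Let $b$ be a mixing bound, let $h$ be an entropy bound, and let $0<\varepsilon<1/2$. Suppose that $\beta_k\le b_k$ for all $k$, and that the countable class $\mathcal F$ of $[0,1]$-valued functions satisfies $H_m^Z(\varepsilon)\le h(m)$ for all $m$. Then for all $n\ge1$:*

$$H_n^X(8\varepsilon)\le144\,\log(1/\varepsilon)\,\Psi(n).\tag{2.1}$$

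*If $\mathcal F$ is a class of sets, then:*

$$H_n^X\le8\,\Psi(n).\tag{2.2}$$

**Remarks.**

1. When $2^u>k$, formula (1.4) uses the i.i.d. entropy at sample sizes larger than $n$. Ordinary blocking does not use this information.

2. Theorem 3.1 will show that the dependence on $n$, $h$ and $b$ is optimal when $5\log x\le h(x)=o(x)$. We make no such claim about the dependence on $\varepsilon$ in (2.1).

We need three preliminary results. The first is the standard iterated form of Berbee's coupling.

**Lemma 2.2 (Berbee [5]).** *Let $V_1,\dots,V_l$ be random elements of standard Borel spaces. Suppose that, for each $j$, the coefficient of absolute regularity between $(V_1,\dots,V_{j-1})$ and $V_j$ is at most $\beta$. Then on an enlarged probability space there are independent $V_1^*,\dots,V_l^*$ such that $V_j^*$ has the law of $V_j$ and $P\{V_j^*\ne V_j\}\le\beta$.*

Finite families of points may contain repetitions, and $A\cup B$ denotes their concatenation. For a class $\mathcal G$ with finitely many values, let $\Delta(A)=\Delta(\mathcal G,A)$ be the number of distinct restrictions of $\mathcal G$ to $A$. It is nondecreasing in $A$, it equals 1 when $A$ is empty, and:

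$$\Delta(A\cup B)\le\Delta(A)\,\Delta(B).\tag{2.3}$$

We write $M_\lambda$ for a Poisson variable with mean $\lambda$, and $\Pi_\lambda$ for a Poisson sample on $S$ with intensity $\lambda\pi$. Under the hypothesis of Theorem 2.1, Jensen's inequality gives:

$$E\log N(\varepsilon,\mathcal F,\Pi_\lambda)\le Eh(M_\lambda)\le h(\lambda).\tag{2.4}$$

**Proposition 2.3.** *Let $\mathcal G$ be a countable class of measurable functions with values in a set of $q\ge2$ elements. Let $\nu$ be a finite measure on $S^u$, let $\bar\nu$ be the average of its $u$ marginals, and put:*

$$K=K(q,u)=1+q+\dots+q^{u-1}.$$

*Let $\Xi$ consist of all coordinates of all points of a Poisson sample with intensity $\nu$. Let $\Pi$ be a Poisson sample with intensity $K\bar\nu$. Then for every nondecreasing concave $\varphi:[1,\infty)\to\mathbf R$ we have:*

$$E\varphi\big(\Delta(\Xi)\big)\le E\varphi\big(\Delta(\Pi)\big).\tag{2.5}$$

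*The constant $K$ cannot be lowered, even for $\varphi=\log$.*

**Proof.** Fix a finite family $A$ and a block $y=(y_1,\dots,y_u)$. Divide $\mathcal G$ into $\Delta(A)$ cells according to the restriction to $A$. Suppose that the functions of a given cell take $m_i$ values at $y_i$, and let $\bar m\in[1,q]$ be the average of $m_1,\dots,m_u$. The cell has at most $\prod_i m_i$ restrictions to $y$, and:

$$\prod_{i=1}^um_i-1\le\bar m^u-1\le K(\bar m-1)=\frac Ku\sum_{i=1}^u(m_i-1).$$

Summing over the cells, we obtain:

$$\Delta(A\cup y)-\Delta(A)\le\frac Ku\sum_{i=1}^u\big(\Delta(A\cup y_i)-\Delta(A)\big).$$

The function $\psi(x)=\varphi(\Delta(A)+x)-\varphi(\Delta(A))$ is nondecreasing and concave, and $\psi(0)=0$. Hence it is subadditive, and $\psi(cx)\le c\psi(x)$ for $c=K/u\ge1$. Thus $F=\varphi\circ\Delta$ satisfies:

$$F(A\cup y)-F(A)\le\frac Ku\sum_{i=1}^u\big(F(A\cup y_i)-F(A)\big).\tag{2.6}$$

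By monotone convergence we may assume that $\mathcal G$ is finite, so that $F$ is bounded. For $0\le s\le1$ let $A_s$ be the union of two independent Poisson samples, one of blocks with intensity $s\nu$ and one of points with intensity $(1-s)K\bar\nu$. For a bounded sequence $a(\cdot)$ we have $\frac d{d\lambda}Ea(M_\lambda)=E\big(a(M_\lambda+1)-a(M_\lambda)\big)$. Applying this to the number of blocks and to the number of points, we get:

$$\frac d{ds}EF(A_s)=E\int\big(F(A_s\cup y)-F(A_s)\big)\,\nu(dy)-K\,E\int\big(F(A_s\cup z)-F(A_s)\big)\,\bar\nu(dz).$$

This is nonpositive by (2.6). Hence $EF(A_1)\le EF(A_0)$, which is (2.5).

For optimality, let $S$ be an array of $L$ rows of length $u$, and let $\nu$ give mass $\lambda/L$ to each row. Let $\mathcal G$ consist of all functions into $\{0,\dots,q-1\}$ which vanish outside a single row. Give $\Pi$ the intensity $K'\bar\nu$, where $0<K'<K$. As $L\to\infty$, the probability that some row is sampled twice tends to zero. By dominated convergence, the two sides of (2.5) with $\varphi=\log$ tend to:

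$$E\log\big(1+(q^u-1)M_\lambda\big)\quad\text{and}\quad E\log\big(1+(q-1)M_{K'\lambda}\big).$$

As $\lambda\to\infty$, their difference tends to $\log(K/K')>0$. □

The proof of (2.6) counts exact restrictions, so it does not apply directly to covering numbers. The next lemma reduces real-valued classes to finite-valued ones at the cost of a constant factor. Its random splitting is a version of the double sample argument of [16] and [9].

**Lemma 2.4.** *Let $\mathcal F$ be a finite class of $[0,1]$-valued measurable functions. Let $0<\varepsilon<1/2$, $\lambda>0$ and $q=\lceil1/(2\varepsilon)\rceil$. There is a class $\mathcal G=\{\tilde f:f\in\mathcal F\}$ of measurable functions, with values in a set of $q$ elements, such that $|f-\tilde f|<7\varepsilon$ everywhere and:*

$$E\log\Delta(\mathcal G,\Pi_\lambda)\le3\,E\log N(\varepsilon,\mathcal F,\Pi_{3\lambda}).$$

**Proof.** Divide $[0,1]$ into the $q$ intervals $[0,2\varepsilon),[2\varepsilon,4\varepsilon),\dots,[2(q-1)\varepsilon,1]$. Let $\langle y\rangle$ be the midpoint of the interval containing $y$. Then $|y-\langle y\rangle|\le\varepsilon$, and $\langle\cdot\rangle$ takes at most two values on any open interval of length $2\varepsilon$.

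For a finite family $A$, partition $\mathcal F$ into $N(\varepsilon,\mathcal F,A)$ cells, each lying in an open $\varepsilon$-ball on $A$. To make the choice measurable, take the first such partition in a fixed list, and use coordinatewise midranges as centers. Let $f^A$ be the first member of the cell of $f$, which we call its representative. For $x\in S$ define:

$$f_A(x)=\begin{cases}\langle f^A(x)\rangle&\text{if }|f(x)-f^A(x)|<6\varepsilon,\\ \langle f(x)\rangle&\text{otherwise.}\end{cases}$$

Then $|f-f_A|<7\varepsilon$. Put $\mathcal G_A=\{f_A:f\in\mathcal F\}$.

Let $U=\Pi_{3\lambda}$ and $M=N(\varepsilon,\mathcal F,U)$, and let $v_1,\dots,v_M$ be the centers chosen for $U$. Put:

$$D_{ij}=\{x\in U:|v_i(x)-v_j(x)|\ge4\varepsilon\},$$

with points counted according to multiplicity. Place each point of $U$ independently in $B$ with probability $1/3$, and otherwise in $A$. Then $A$ and $B$ are independent, and $B$ has the law of $\Pi_\lambda$.

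There are at most $M$ representatives for $A$. Fix one of them, say $g$, and choose $j$ such that $|g-v_j|<\varepsilon$ on $U$. For a given $i$, consider those $f$ for which $f^A=g$ and $|f-v_i|<\varepsilon$ on $U$.

If there is such an $f$, then $|v_i-v_j|<4\varepsilon$ on $A$, and so $D_{ij}\subset B$. On $U\setminus D_{ij}$ we have $|f-g|<6\varepsilon$, and so $f_A=\langle g\rangle$. At $x\in D_{ij}$ the value $f_A(x)$ is either $\langle g(x)\rangle$ or one of at most two values determined by $v_i(x)$. Therefore:

$$\Delta(\mathcal G_A,B)\le M\sum_{i,j=1}^M3^{|D_{ij}|}\,1_{\{D_{ij}\subset B\}}.$$

Given $U$, the right-hand side has expectation $M^3$. By Jensen's inequality, $E\log\Delta(\mathcal G_A,B)\le3E\log M$. Since $A$ and $B$ are independent, some realization of $A$ gives the required class. □

**Proof of Theorem 2.1.** Fix $1\le u\le k\le n$.

*Step 1.* Let $\mathcal G$ be a countable $q$-valued class. Let $Y_1,\dots,Y_l$ be independent random vectors, each having at most $v$ coordinates, all with law $\pi$. We claim that:

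$$E\log\Delta(Y_1\cup\dots\cup Y_l)\le2\,E\log\Delta\big(\Pi_{K(q,v)l}\big).\tag{2.7}$$

After adding independent points, we may assume that each $Y_j$ has exactly $v$ coordinates. Apply Proposition 2.3 with $\nu=\ln2\cdot\sum_j\mathcal L(Y_j)$, so that $\bar\nu\le l\pi$. The Poisson sample contains a Poisson($\ln 2$) number of copies of each $Y_j$, and this number is nonzero with probability $1/2$. Hence:

$$E\log\Delta(\Xi)\ge E\log\Delta\Big(\bigcup_{j\in J}Y_j\Big),$$

where $J$ is an independent uniform subset of $\{1,\dots,l\}$. Since $J$ and its complement have the same law, (2.7) follows from (2.3) and (2.5).

*Step 2.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $k$, the last one possibly shorter. There are at most $\lceil n/(2k)\rceil\le n/k$ blocks of each parity. Apply Lemma 2.2 to the odd blocks, and separately to the even blocks. We obtain variables $X_i^*$ with law $\pi$ and $P\{X_i^*\ne X_i\}\le b_k$, whose blocks of a given parity are independent. By (2.3):

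$$E\log\Delta(X_1,\dots,X_n)\le E\log\Delta(X_1^*,\dots,X_n^*)+nb_k\log q.$$

Let $1\le v\le k$. Cut each block into $\lceil k/v\rceil\le2k/v$ numbered pieces of length at most $v$, some possibly empty. Pieces with the same number from blocks of the same parity are independent. Applying (2.7) to each of these at most $4k/v$ groups, we get for every $\lambda\ge K(q,v)n/k$:

$$E\log\Delta(X_1,\dots,X_n)\le\frac{8k}v\,E\log\Delta(\Pi_\lambda)+nb_k\log q.\tag{2.8}$$

For a class of sets take $q=2$, $v=u$ and $\lambda=2^un/k$. Then (2.8), (2.4) and the trivial bound $H_n^X\le n$ give (2.2).

*Step 3.* Let $\mathcal F$ be a finite class of functions. Put $q=\lceil1/(2\varepsilon)\rceil$, so that $2\le q\le1/\varepsilon$. Take $v=\lceil u/\log q\rceil\le u$. Then $K(q,v)\le2q^{v-1}\le2^{u+1}$, and we may use $\lambda=2^{u+1}n/k$. Apply (2.8) to the class provided by Lemma 2.4 for this $\lambda$. By (2.4):

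$$H_n^X(7\varepsilon)\le\frac{24k}v\,h\Big(\frac{6\cdot2^un}k\Big)+nb_k\log q\le144\log q\,\Big\{\frac ku\,h\Big(\frac{2^un}k\Big)+nb_k\Big\}.$$

Also $H_n^X(7\varepsilon)\le n\log q$. Hence $H_n^X(7\varepsilon)\le144\log(1/\varepsilon)\Psi(n)$.

Finally, let $\mathcal F$ be the increasing union of finite classes $\mathcal F_m$. Each $\mathcal F_m$ satisfies the hypothesis of the theorem. On any finite family $A$, the class $\mathcal F_m$ is $\varepsilon$-dense in $\mathcal F$ for large $m$. Thus $N(8\varepsilon,\mathcal F,A)\le\lim_mN(7\varepsilon,\mathcal F_m,A)$, and (2.1) follows by monotone convergence. □

## 3. Sequences of maximal VC entropy at a given mixing rate

We now show that (2.2) is attained up to a universal factor.

**Theorem 3.1.** *Let $b$ be a mixing bound. Let $h$ be an entropy bound such that $h(x)\ge5\log x$ for $x\ge1$ and $h(x)=o(x)$. Then there exist a stationary sequence on a countable set, with $\beta_k\le b_k$ for all $k$, and a countable class of sets, such that for all $n\ge1$:*

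$$H_n^Z\le h(n)\quad\text{and}\quad H_n^X\ge\frac{\Psi(n)}{512}.$$

**Remarks.**

1. Neither the sequence nor the class depends on $n$. No regular variation of $h$ or $b$ is assumed.

2. The proof gives the stronger bound $\log E\Delta(Z_1,\dots,Z_n)\le h(n)$. Thus (2.2) cannot be improved by assuming a bound on the expected number of traces.

We first describe the sequence. For $j\ge1$ put:

$$p_j=2^{-j-3},\qquad k_j=\min\{k\ge1:b_k\le2^{-j}\}.$$

Note that $\sum_jp_j=1/8$. Let $1\le t_j\le L_j$ be integers, to be chosen later. Put:

$$S_j=\{j\}\times\{1,\dots,L_j\}\times\{1,\dots,k_j\},\qquad S=\{*\}\cup\bigcup_{j\ge1}S_j.$$

A *row* of $S_j$ is obtained by fixing the second coordinate.

Independently for all $s\in\mathbf Z$ and $j\ge1$, start a *run of level $j$* at time $s$ with probability $p_j/k_j$. Give it an independent label $\ell$, uniform on $\{1,\dots,L_j\}$. The run *covers* the times $s,\dots,s+k_j-1$. If time $i$ is covered by exactly one run, with start $s$, level $j$ and label $\ell$, put $X_i=(j,\ell,i-s+1)$. Otherwise put $X_i=*$. This sequence is stationary.

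Let $\mathcal C_j$ consist of all subsets of $S_j$ which meet at most $t_j$ rows, and let $\mathcal C=\bigcup_j\mathcal C_j$. Write $T_j(m)$ for the number of nonempty traces of $\mathcal C_j$ on $Z_1,\dots,Z_m$. Then:

$$\Delta(Z_1,\dots,Z_m)\le1+\sum_{j\ge1}T_j(m),\qquad T_j(m)\le\binom{L_j}{t_j}2^{k_jt_j}.\tag{3.1}$$

**Lemma 3.2.** *The sequence and the class $\mathcal C$ have the following properties:*

(a) *$\beta_k\le b_k$ for all $k$, and $\beta_k\ge p_j/4$ whenever $k_j\ge2k+2$.*

(b) *$H_n^X\ge\frac3{64}\min\{n2^{-j},\,k_jt_j\}$ for all $n$ and $j$.*

(c) *$ET_j(m)\le\sum_{s=1}^{t_j}(2mp_j)^s/s!$ whenever $mp_j\le L_j$.*

**Proof.** (a) Fix $l$, and construct a sequence $X'$ from only those runs which start after time $l$. It is independent of $X_1,\dots,X_l$. Let $G$ be the event that some run starting at or before $l$ covers $l+k+1$. Outside $G$ we have $X_i'=X_i$ for all $i>l+k$. Hence for $D\in\sigma(X_i:i>l+k)$:

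$$\big|P(D\,|\,X_1,\dots,X_l)-P(D)\big|\le P(G\,|\,X_1,\dots,X_l)+P(G).$$

A run causing $G$ has $k_j>k$, which means that $2^{-j}<b_k$. Therefore $P(G)\le\sum_{j:\,2^{-j}<b_k}p_j\le b_k/4$, and so $\beta_k\le b_k$.

If $k_j\ge2k+2$, then at least $k_j/2$ possible runs of level $j$ cover both $1$ and $k+2$. Given that one of them occurs, no other run covers either time with probability at least $3/4$. Since $\pi(S_j)\le p_j$, we get:

$$\beta_k\ge P\{X_1\in S_j,\ X_{k+2}\in S_j\}-\pi(S_j)^2\ge\tfrac38p_j-p_j^2\ge p_j/4.$$

(b) We drop the subscript $j$ from $p,k,t,L$, and put $m=\min\{n,2^jkt\}$. The expected number of runs of level $j$ meeting $[1,m]$ is:

$$(m+k-1)p/k\le t/8+p\le t/4.$$

Call a time $i\in[1,m]$ *good* if it is covered by a run of level $j$ and the following three conditions hold:

- no other run covers $i$;
- no other run of level $j$ meeting $[1,m]$ has the same label;
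- fewer than $t$ other runs of level $j$ meet $[1,m]$.

Given that a particular run of level $j$ covers $i$, these conditions fail with probabilities at most $1/8$, $t/(4L)\le1/4$ and $1/4$, respectively. The $k$ possible starting times give disjoint events, by the first condition. Thus $i$ is good with probability at least $3p/8$.

The points $X_i$ at good times are distinct and lie in at most $t$ rows. Hence each of their subsets belongs to $\mathcal C_j$. It follows that $H_n^X\ge3mp/8$, which is (b).

(c) Each row of $S_j$ has $\pi$-measure at most $p/L$. A nonempty trace is a set $I\subset\{1,\dots,m\}$ such that the points $Z_i$, $i\in I$, lie in $S_j$ and occupy $s$ rows, where $1\le s\le t$. Prescribe these rows, and the numbers $i_1,\dots,i_s\ge1$ of indices falling in them. The expected number of such sets $I$ is at most $\prod_{c=1}^s(mp/L)^{i_c}/i_c!$. Summing, we obtain:

$$ET_j(m)\le\sum_{s=1}^t\binom Ls\big(e^{mp/L}-1\big)^s.$$

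It remains to use $e^x-1\le2x$ for $0\le x\le1$. □

**Proof of Theorem 3.1.** Put $g=h/5$, so that $g(x)\ge\log x$ for $x\ge1$. Let $t_j$ be the largest integer $t\ge1$ satisfying:

$$tu\le g(2^{u+j}t)\quad\text{for }u=1,\dots,k_j.\tag{3.2}$$

It exists because $t=1$ satisfies (3.2) and $g(x)=o(x)$. Put $L_j=2^{k_j}t_j$.

*Step 1.* We bound the i.i.d. entropy. Fix $m$ and $j$, write $k,t,L$ for $k_j,t_j,L_j$, and put $x=m2^{-j}$. Then $2mp_j=x/4$, and Lemma 3.2(c) applies whenever $x\le L$. We claim that:

$$ET_j(m)\le2^{4g(m)}.\tag{3.3}$$

Suppose first that $x\le2t$. By concavity and (3.2) with $u=1$, we have $g(m)\ge\frac x{2t}\,g(2^{1+j}t)\ge x/2$. Hence:

$$ET_j(m)\le e^{x/4}-1\le2^{g(m)}.\tag{3.4}$$

Suppose next that $2t<x\le2^kt$, and put $u=\lfloor\log(x/t)\rfloor\in[1,k]$. By (3.2) we have $g(m)\ge tu$. Since $x/4\le2^{u-1}t$, we get:

$$ET_j(m)\le2^{(u-1)t}\sum_{s=1}^t\frac{t^s}{s!}\le(2^{u-1}e)^t\le2^{2ut}\le2^{2g(m)}.$$

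Suppose finally that $x>2^kt$. By (3.2) we have $g(m)\ge tk$, and (3.1) gives:

$$T_j(m)\le(eL/t)^t\,2^{kt}=(e4^k)^t\le2^{4kt}\le2^{4g(m)}.$$

This proves (3.3).

Now let $m\ge2$, so that $g(m)\ge1$. There are at most $\log m\le g(m)$ levels with $2^j\le m$. For the other levels, the first inequality in (3.4) gives $ET_j(m)\le m2^{-j-1}$, and these numbers sum to at most 1. By (3.1):

$$E\Delta(Z_1,\dots,Z_m)\le2+g(m)\,2^{4g(m)}\le\big(1+g(m)\big)2^{4g(m)}\le2^{h(m)}.$$

The final bound also holds for $m=1$, since $h(1)\ge h(2)/2\ge1$. Jensen's inequality yields $H_m^Z\le h(m)$.

*Step 2.* We bound the observed entropy. Since $0<\Psi(n)\le n$, we can choose $j\ge1$ such that:

$$\Psi(n)/12<n2^{-j}\le\Psi(n)/6.$$

We claim that $k_jt_j\ge n2^{-j-1}$. This is clear if $k_j>n$. Otherwise put $k=k_j$. Since $b_k\le2^{-j}$, definition (1.4) gives for every $u\le k$:

$$\frac ku\,h\Big(\frac{2^un}k\Big)\ge\Psi(n)-nb_k\ge5n2^{-j}.$$

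This says that the real number $\tau=n2^{-j}/k$ satisfies (3.2). Since $g(x)/x$ is nonincreasing, so does every $t\in(0,\tau]$. Thus $t_j\ge\max\{1,\lfloor\tau\rfloor\}\ge\tau/2$, as claimed. By Lemma 3.2(b):

$$H_n^X\ge\frac3{128}\,n2^{-j}\ge\frac{\Psi(n)}{512}.\qquad\square$$

**Example 3.3.** Let $d\ge1$, $0<a<1$, $0<\theta<1$ and $r>0$. The order of $\Psi(n)$ is as follows:

| Order of $h(n)$ | $b_k=\theta^k$ | $b_k=k^{-r}$ |
|---|---|---|
| $(\log n)^d$ | $(\log n)^d$ | $n^{1/(1+r)}(\log n)^{(d-1)r/(1+r)}$ |
| $n^a$ | $n^a(\log n)^{1-a}$ | $n^{(1-a+ar)/(1-a+r)}$ |

For the second row, note that $2^{au}/u$ is bounded away from zero. Hence $u=1$ is optimal up to a constant, and it remains to minimize $k^{1-a}n^a+nb_k$.

For the first row, the entropy term in (1.4) is of order $(k/u)(u+\log(n/k))^d$. This is at least $k(1+\log(n/k))^{d-1}$. When $k\ge\log n$, the choice $u=\lfloor\log n\rfloor$ makes it $O(k(\log n)^{d-1})$. In both columns the values $k>n^s$ can therefore be discarded, for a fixed $s<1$ close to 1. It remains to minimize $k(\log n)^{d-1}+nb_k$.

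The choice $u=1$ would give $(\log n)^{d+1}$ in the upper left entry. The next result identifies the bounds, below a power $n^a$ with $a<1$, for which geometric mixing causes no loss.

**Corollary 3.4.** *Let $0<\theta<1$, and let $h$ be as in Theorem 3.1. Suppose that $h(xy)\le Cy^ah(x)$ for some $C$, some $0<a<1$ and all $x,y\ge1$. Then the following statements are equivalent:*

(a) *$H_n^X=O(h(n))$ for every stationary sequence with $\beta_k\le\theta^k$ and every countable class of sets with $H_n^Z\le h(n)$ for all $n$.*

(b) *$h(n^2)=O(h(n))$.*

**Proof.** By Theorems 2.1 and 3.1, statement (a) is equivalent to $\Psi(n)=O(h(n))$.

Assume (b), and choose an integer $R$ with $\theta^R\le1/2$. Taking $u=\lfloor\log n\rfloor$ and $k=Ru$, we get $\Psi(n)\le Rh(n^2)+2$ for large $n$.

Conversely, let $\Psi(n)\le Bh(n)$. Since $h(n)=O(n^a)$, for large $n$ there are $u\le k$ with:

$$\frac ku\,h\Big(\frac{2^un}k\Big)\le Bh(n)\quad\text{and}\quad n\theta^k\le Bh(n).$$

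The second inequality gives $k\ge c\log n$ for some $c>0$. If $2^u\le k$, then the first gives $k^{1-a}2^{au}/u\le BC$, which is impossible for large $n$. Hence $2^u>k$, and the first inequality gives $k\le Bu$.

It follows that $2^u/k\ge2^u/(Bu)\ge n^\eta$ for some $\eta>0$ and all large $n$. Thus $h(n^{1+\eta})\le Bh(n)$, and finitely many iterations give (b). □

## 4. VC entropy of logarithmic order

Here we examine the restriction $h(x)\ge5\log x$. For a mixing bound $b$ put:

$$\kappa_n=\min\{k\ge1:nb_k\le k\}.$$

For example, $\kappa_n=\lceil n^{1/(1+r)}\rceil$ when $b_k=k^{-r}$.

**Theorem 4.1.** (a) *Let $h$ be an unbounded entropy bound with $\limsup_{x\to\infty}\big(h(2x)-h(x)\big)<1$. Suppose that a countable class of sets satisfies $H_n^Z\le h(n)$ for all $n$. Then every sequence with marginal laws $\pi$, whatever its dependence, satisfies:*

$$H_n^X\le(1+o(1))\,h(n).$$

(b) *For every mixing bound $b$ there exist a stationary sequence with $\beta_k\le b_k$ and a countable class of sets such that:*

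$$H_n^Z\le(1+o(1))\log n\quad\text{and}\quad H_n^X\ge\kappa_n/100.$$

**Remark.** Part (a) applies to $h(x)=C+c\log(1+x)$ with $0<c<1$. By Example 3.3, the conclusion of Theorem 3.1 is false for this $h$ under polynomial mixing. Part (b) shows that the critical value of $c$ is 1. We do not determine the worst case for bounds which oscillate between the ranges of Theorem 3.1 and part (a).

**Proof.** (a) We use the classical chaining argument, see [7]. Denote the class by $\mathcal C$. There are $0<c<1$ and $C_0$ such that:

$$h(xy)\le h(x)+c\log y+C_0\quad\text{for }x,y\ge1.\tag{4.1}$$

Let $0<\delta\le1$. Suppose that $Q\ge2$ members of $\mathcal C$ are at mutual $L^1(\pi)$-distance greater than $\delta$. Put $m=\lceil3\delta^{-1}\ln Q\rceil\le4\delta^{-1}\log Q$. With probability at least $1-Q^2e^{-m\delta}\ge1-1/Q$, these sets have distinct traces on $Z_1,\dots,Z_m$. Therefore:

$$\log Q-1\le H_m^Z\le h(1/\delta)+c\log(4\log Q)+C_0.$$

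Fix $\eta>0$ with $c'=(1+\eta)c<1$. The last inequality gives $\log Q\le(1+\eta)h(1/\delta)+C_1$, where $C_1$ does not depend on $\delta$.

For $j\ge0$ let $\mathcal N_j$ be a maximal subfamily of $\mathcal C$ with mutual distances greater than $2^{-j}/n$. By (4.1), with $C_2$ independent of $n$ and $j$:

$$|\mathcal N_j|\le C_2\,2^{(1+\eta)h(n)}\,2^{c'j}.$$

For $j\ge1$ assign to each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within distance $2^{1-j}/n$. By the union bound, the two sets have different traces on $X_1,\dots,X_n$ with probability at most $2^{1-j}$.

Likewise, a fixed member of $\mathcal C$ has the trace of some member of $\mathcal N_j$ with probability at least $1-2^{-j}$. Since $\mathcal C$ is countable, almost surely all its traces are produced by $\bigcup_j\mathcal N_j$. Following parents, we see that each trace is produced by a member of $\mathcal N_0$ or by a set whose trace differs from that of its parent. Hence:

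$$E\Delta(X_1,\dots,X_n)\le|\mathcal N_0|+\sum_{j\ge1}2^{1-j}|\mathcal N_j|=O\big(2^{(1+\eta)h(n)}\big).$$

Since $h(n)\to\infty$ and $\eta$ may be arbitrarily small, Jensen's inequality proves (a).

(b) Use the construction of section 3 with $t_j=1$ and $L_j=2^{jk_j}$. By Lemma 3.2(c), the levels with $np_j\le L_j$ contribute at most $n/4$ to $\sum_jET_j(n)$.

Every other level has $L_j<n$, and hence $j\le\log n$. By (3.1) it satisfies $T_j(n)\le L_j^{1+1/j}$. For any fixed $J$, these levels therefore contribute at most $O(1)+n^{1+1/J}\log n$. Thus $H_n^Z\le(1+o(1))\log n$.

Write $\kappa=\kappa_n\le n$, and choose $j\ge1$ with $\kappa/4<n2^{-j}\le\kappa/2$. If $\kappa\ge2$, then $nb_{\kappa-1}>\kappa-1\ge n2^{-j}$, and so $k_j\ge\kappa$. The last inequality is trivial if $\kappa=1$. Lemma 3.2(b) now gives $H_n^X\ge3\kappa/256\ge\kappa/100$. □

## 5. The weighted entropy condition

We return to the first question of [13], whether (1.2) implies (1.3).

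**Theorem 5.1.** (a) *Let $b$ be a mixing bound with $b_k>0$ for all $k$. There exist a stationary sequence with $\beta_k\le b_k$ and a countable class of sets for which (1.2) holds, while (1.3) fails for every choice of $w_n$.*

(b) *Let $0<a<1$ and $r>0$. Consider all stationary sequences with $\beta_k=O(k^{-r})$, and all countable $[0,1]$-valued classes with $H_n^Z(\varepsilon)=O(n^a)$ for each $\varepsilon>0$. Every such pair satisfies (1.3) for some $w_n=o(n)$ if and only if:*

$$(1-a)(r^2+r-1)>r.\tag{5.1}$$

**Proof.** (a) Note first that every nonnegative sequence $a_n=o(n)$ is dominated by an entropy bound which is $o(x)$, namely:

$$x\mapsto\inf_{\delta>0}\Big(\delta x+\sup_n\,(a_n-\delta n)^+\Big).\tag{5.2}$$

Since all $b_k$ are positive, we have $k_j\to\infty$. By Lemma 3.2(a) there are numbers $\underline\beta_k>0$, depending only on $b$, such that the sequence of section 3 has $\beta_k\ge\underline\beta_k$ for every choice of $t_j$ and $L_j$. Put $v_n=\min\{k\ge1:n\underline\beta_k\le k\}$. Then $v_n\to\infty$.

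By (5.2) we can choose $h$ as in Theorem 3.1 with $h(n)\ge n/v_n$. For $u\le k$, concavity gives:

$$\frac ku\,h\Big(\frac{2^un}k\Big)\ge h\Big(\frac{2^un}u\Big)\ge h(n).$$

Hence $\Psi(n)\ge n/v_n$. The example of Theorem 3.1 therefore satisfies (1.2) and $H_n^X\ge n/(512v_n)$.

The first condition in (1.3) forces $w_n\ge v_n$ for large $n$. Then $w_nH_n^X/n\ge1/512$, and the second condition fails.

(b) Put $\gamma=(1-a+ar)/(1-a+r)$. Inequality (5.1) is equivalent to $1/(1+r)<1-\gamma$.

Suppose that it holds. Theorem 2.1 and Example 3.3 give $H_n^X(\varepsilon)=O(n^\gamma)$ for every $\varepsilon>0$. Then (1.3) holds with $w_n=\lceil n^s\rceil$, for any $s$ strictly between $1/(1+r)$ and $1-\gamma$.

Suppose that it fails. Apply Theorem 3.1 with $b_k=k^{-r}$ and $h(x)=Cx^a$, where $C$ is large. Below, $c$ denotes positive constants. We have $H_n^X\ge cn^\gamma$. Moreover $k_j=\lceil2^{j/r}\rceil$, so Lemma 3.2(a) gives $\beta_k\ge ck^{-r}$. The first condition in (1.3) now forces $w_n\ge n^{1/(1+r)}$ for large $n$. Thus $w_nH_n^X/n$ stays bounded away from zero. □

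**Remark.** All these examples satisfy (1.1), by Theorem 1.1. They escape the theorem of [13] only because of the weight $w_n$. Indeed, for a stationary absolutely regular sequence, (1.2) is equivalent to the unweighted condition that $H_n^X(\varepsilon)=o(n)$ for all $\varepsilon>0$.

This qualitative fact needs only the standard coupling. One direction follows from (5.2) and Theorem 2.1, with $u=1$ and $k$ large but fixed. For the other, apply Lemma 2.2 to $X_{k+1},X_{2(k+1)},\dots,X_{n(k+1)}$. Since $[0,1]$ is covered by at most $1+1/\varepsilon$ open intervals of radius $\varepsilon$, we obtain:

$$H_n^Z(\varepsilon)\le H_{n(k+1)}^X(\varepsilon)+n\beta_k\log(1+1/\varepsilon).$$

Now divide by $n$, let $n\to\infty$, and then let $k\to\infty$.

## REFERENCES

[1] ADAMS, T. M. *and* NOBEL, A. B. (2010). Uniform convergence of Vapnik-Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38 (1345-1367).

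[2] AIYER, S., MANSOUR, Y., MORAN, S., SHAO, H. *and* WAKNINE, T. (2026). Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

[3] ALON, N., MOSHKOVITZ, G. *and* SOLOMON, N. (2019). Traces of hypergraphs. *J. London Math. Soc.* 100 (498-517).

[4] BAYATI, M., GAMARNIK, D. *and* TETALI, P. (2013). Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41 (4080-4115).

[5] BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

[6] DOUKHAN, P., MASSART, P. *and* RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30 (63-82).

[7] DUDLEY, R. M. (1984). A course on empirical processes. *Lecture Notes in Math.* 1097, Springer-Verlag (1-142).

[8] FRANZ, S. *and* LEONE, M. (2003). Replica bounds for optimization problems and diluted spin systems. *J. Statist. Phys.* 111 (535-564).

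[9] HAUSSLER, D. *and* WELZL, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2 (127-151).

[10] KARANDIKAR, R. L. *and* VIDYASAGAR, M. (2002). Rates of uniform convergence of empirical means with mixing processes. *Statist. Probab. Lett.* 58 (297-307).

[11] NOBEL, A. B. (1995). A counterexample concerning uniform ergodic theorems for a class of functions. *Statist. Probab. Lett.* 24 (165-168).

[12] NOBEL, A. B. *and* DEMBO, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* 17 (169-172).

[13] PESKIR, G. *and* YUKICH, J. E. (1994). Uniform ergodic theorems for dynamical systems under VC entropy conditions. *Probability in Banach Spaces IX, Progr. Probab.* 35, Birkhäuser (104-127).

[14] SAUER, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13 (145-147).

[15] VAN HANDEL, R. (2013). The universal Glivenko-Cantelli property. *Probab. Theory Related Fields* 155 (911-934).

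[16] VAPNIK, V. N. *and* CHERVONENKIS, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16 (264-280).

[17] VAPNIK, V. N. *and* CHERVONENKIS, A. Ya. (1981). Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.* 26 (532-553).

[18] YU, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22 (94-116).
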